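# Earliest Onset of the Chi-Square Approximation for Likelihood Ratio Tests on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholds for Hoeffding's test are commonly taken from a chi-square limit. We ask how early this approximation can set in on an alphabet of $N$ letters, in the sense that the false alarm probability stays near its nominal level at all later sample sizes. For $c<1/(2\pi)$ and $N\to\infty$, we show that every null law with full support has a sample size above $cN\log N$ at which the false alarm probability is close to 0 or 1. The constant is sharp: we construct null laws for which the approximation error tends to zero, uniformly over levels and over sample sizes above $(1+o(1))N\log N/(2\pi)$. The uniform law, by contrast, needs order $N^{3/2}$ samples. Both results extend to the likelihood ratio homogeneity and outlier statistics for a fixed number of strings of equal length. The lower bound also holds for the Chow–Liu test with a growing number of variables on a fixed alphabet. For a class of symmetric non-lattice tree models, we find the exact growth rates of the sample size that separate limiting false alarm probabilities of 0, 1 and the nominal level.

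## I. INTRODUCTION

A test with an optimal error exponent still needs a threshold before it can be used. Unnikrishnan and Huang [1] obtain thresholds from weak convergence for several such tests, among them Hoeffding's goodness of fit test [2], Gutman's homogeneity test [3], a universal outlier test [4], and a test based on the Chow–Liu algorithm [5]. As in Wilks' theorem [6], their limits are chi-square laws, and the alphabet is held fixed. In applications the number $N$ of letters can be large. For the Chow–Liu test it is exponential in the number of variables. It is therefore natural to ask how many samples these thresholds need, even under the most favorable null law.

Earlier work points to the answer $N^{3/2}$. For the uniform law, the normal approximation of Morris [7] and the mean correction of Williams [8] show that Hoeffding's statistic exceeds its nominal mean by about $N^2/(6n)$, while its standard deviation is about $\sqrt{2N}$. The exponent $3/2$ also appears for exponential families of growing dimension in Portnoy [10], and for logistic regression in Chardon, Pathak and Zhivotovskiy [11]. The explicit multinomial bounds of Gaunt [12] are smallest at the uniform law and require every expected count to be large. In sparse tables, Koehler and Larntz [9] observed numerically that very small expected counts make the test conservative, while moderate ones make it reject too often.

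In this paper we show that these two effects can be made to cancel at all sufficiently large sample sizes at once, and we determine how early the cancellation can begin. For Hoeffding's test, the earliest onset of the chi-square approximation over all null laws is
$$(1+o(1))\,\frac{N\log N}{2\pi}.$$
Thus the uniform law is far from the best case, and yet no null law makes a bounded number of samples per letter sufficient. We are not aware of an earlier superlinear lower bound valid for all null laws, or of an earlier example with onset $o(N^{3/2})$. We obtain the same constant for the homogeneity and outlier statistics with equal string lengths. For the Chow–Liu test we prove the lower bound, and we exhibit tree models on which adding data drives the probability of a false no-match decision from 0 to 1.

The proofs reduce the problem to the mean of a Poisson deviance. This reduction is in the spirit of [7], and our integral formula for the mean is a form of the known representation of Poisson entropy (see Knessl [13]). We use Mellin transforms of harmonic sums as in [14]. Complex interpolation and Chebyshev polynomials have been used for other large alphabet problems by Polyanskiy, Suresh and Wu [15] and by Wu and Yang [16]. The main new step is to invert the bias kernel with a probability density. A perturbation of this density then attains the bound given by the three-lines theorem.

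Section II states the results, Section III gives examples, and Section IV concludes. The longer proofs are in the appendix.

**Notation:** The alphabet $\mathsf Z$ has $N$ letters. The null law $\mu$ always has full support, and $\Gamma_n$ is the empirical distribution of $n$ independent draws from $\mu$. We write $D$ for relative entropy and $F_d$ for the chi-square distribution function with $d$ degrees of freedom. Logarithms are natural, $\pi=3.14\ldots$, and $\Gamma(s)$ is Euler's function. Constants $C$ may change from line to line, but never depend on $N$, $n$ or $\mu$.

## II. SAMPLE SIZE REQUIREMENTS FOR CHI-SQUARE THRESHOLDS

We consider the following statistics $T_n$, with nominal degrees of freedom $d$.

**(H)** Hoeffding's statistic is $T_n=2nD(\Gamma_n\|\mu)$, with $d=N-1$.

**(G)** Fix $r\ge2$. Take $r$ independent strings of length $n$ from $\mu$, with types $\Gamma_n^j$ and average type $\bar\Gamma_n$. Put
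$$T_n=2n\sum_{j=1}^rD(\Gamma_n^j\|\bar\Gamma_n),\qquad d=(r-1)(N-1).$$
For $r=2$ this is Gutman's statistic. For $r=K-1$ it is the outlier statistic for $K$ strings under the true hypothesis. We use the degrees of freedom given by Wilks' theorem. (The scaling printed in [1, Proposition II.7] differs, and for $K=3$ it conflicts with [1, (35)].)

**(C)** Fix $k\ge2$ and let $\mathsf Z=\{1,\dots,k\}^m$, so that $N=k^m$. For a tree $S$ on the $m$ variables, let $\hat D(S)$ be the minimum of $D(\Gamma_n\|Q)$ over laws $Q$ that factorize along $S$. The null law factorizes along a tree $S_0$. The statistic is either $2n\hat D(S_0)$ or the no-match statistic $2n\min_S\hat D(S)$, and $d=N-k(k-1)(m-1)-k$.

At nominal level $\alpha\in(0,1)$, the false alarm probability is
$$\beta_n(\mu,\alpha)=P_\mu\{T_n>F_d^{-1}(1-\alpha)\}.$$
Fix a tolerance $0<\varepsilon<\min(\alpha,1-\alpha)$. The *onset* of the approximation is
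$$n^*(\mu)=\inf\{n_0:\ |\beta_n(\mu,\alpha)-\alpha|\le\varepsilon\ \text{ for all } n\ge n_0\}.\tag{1}$$
All later sample sizes are included so that an accidental agreement at one sample size does not count.

Our first lemma reduces the study of (1) to a deterministic problem. For $X$ Poisson with mean $\lambda$, let
$$Y_\lambda=2\{X\log(X/\lambda)-X+\lambda\},\qquad b(\lambda)=\mathbb EY_\lambda-1,$$
and define
$$B_\mu(x)=\sum_z b(x\mu(z)),\qquad e_\mu(x)=\frac1N\sum_z e^{-x\mu(z)}.$$
Put $\Delta_n=B_\mu(n)$ in cases (H) and (C), and $\Delta_n=rB_\mu(n)-B_\mu(rn)$ in case (G).

**Lemma II.1.** *In all three cases the following hold.*

*(a) If $n\ge N$, then $\mathbb E|T_n-d-\Delta_n|\le C\sqrt N$.*

*(b) Along any sequence with $N\to\infty$ and $e_\mu(n)\to0$, the ratio $(T_n-d-\Delta_n)/\sqrt{2d}$ converges weakly to $\mathcal N(0,1)$.*

The second lemma describes $b$. Define
$$\kappa(u)=\frac1u+\frac1{\log(1-u)}\quad(0<u<1),\qquad \kappa(u)=\frac1u\quad(u\ge1).$$

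**Lemma II.2.** *On $(0,1]$ we have $\kappa(u)=\frac12+\sum_{j\ge1}g_ju^j$, where $g_j>0$, $g_1=\frac1{12}$ and $\sum_jg_j=\frac12$. Moreover,*
$$b(\lambda)=2\lambda\int_0^\infty e^{-\lambda u}\kappa(u)\,du-1=2\int_0^\infty e^{-\lambda u}\kappa'(u)\,du.\tag{2}$$
*Hence $b$ extends continuously to $\operatorname{Re}\lambda\ge0$, is analytic in the interior, and satisfies $|b|\le3$ and $b(0)=-1$. On the positive axis its total variation is at most 3, $|\lambda b'(\lambda)|\le3$, and $\lambda b(\lambda)\to1/6$ as $\lambda\to\infty$. For $0<\operatorname{Re}s<1$,*
$$\int_0^\infty b(\lambda)\lambda^{s-1}d\lambda=-\frac{\Gamma(s)}{1+s}\,\varphi(-s),\qquad \varphi(\theta):=1+2\sum_{j\ge1}(j+1)g_j\frac{\theta}{j+\theta}.\tag{3}$$

As $s$ goes from 0 to 1, $\varphi(-s)$ decreases strictly from 1 to $-\infty$. We denote its zero by $s_*$. Numerically $s_*\approx0.56$, although no proof uses this value.

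### A. A lower bound for every null law

By Lemma II.1, the chi-square threshold fails whenever $|\Delta_n|$ is much larger than $\sqrt N$. Since $b$ takes both signs, a lower bound has to rule out every possible cancellation among the letters.

**Proposition II.3.** *Let $c>0$ and $0<\gamma<1-\pi c$. For all sufficiently large $N$ and every law $\mu$ on $N$ letters, there is an integer $n\ge cN\log N$ with $|B_\mu(n)|>N^\gamma$.*

The proof is in the appendix.

**Theorem II.4.** *Fix $0<c<1/(2\pi)$ and $\alpha\in(0,1)$. In each of the cases (H), (G) and (C),*
$$\lim_{N\to\infty}\ \sup_\mu\ \inf_{n\ge cN\log N}\ \min\{\beta_n(\mu,\alpha),\,1-\beta_n(\mu,\alpha)\}=0,$$
*where the supremum is over all null laws with full support.*

**Proof:** Choose $\gamma\in(1/2,\,1-\pi c)$ and let $M=\sup_{n\ge cN\log N}|B_\mu(n)|$. For large $N$ we have $N^\gamma<M\le3N$. In case (G), the triangle inequality gives $\sup_{n\ge cN\log N}|\Delta_n|\ge(r-1)M$. So in all cases some $n\ge cN\log N$ has $|\Delta_n|>N^\gamma$.

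Since $F_d^{-1}(1-\alpha)=d+O(\sqrt N)$, Lemma II.1(a) and Markov's inequality give $\min(\beta_n,1-\beta_n)=O(N^{1/2-\gamma})$ at this $n$, uniformly in $\mu$. ∎

### B. Null laws that attain the bound

For a single letter, the bias $b(\lambda)$ decays only like $1/(6\lambda)$. The next lemma gives a distribution of letter probabilities for which the average bias decays exponentially.

**Lemma II.5.** *There is a probability density $\varrho$ on $(0,1)$, with mean $1/2$, such that*
$$\int_0^1b(t\xi)\varrho(\xi)\,d\xi=-\int_1^\infty e^{-tu}\,\frac{du}{u^2}\qquad\text{for all }t>0.\tag{4}$$
*For some $c_0>0$ it satisfies $\varrho(\xi)\ge c_0\xi^{s_*-1}$ on $(0,1)$, and $\varrho(\xi)\le C\xi^{s_*-1}$ on $(0,1/2]$.*

This already yields an onset of at most $(\frac14+o(1))N\log N$, as shown in Section III-B. To reach $1/(2\pi)$, we replace the exponential in (4) by a function that becomes uniformly small sooner, while keeping the density nonnegative.

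**Proposition II.6.** *Let $c>0$ and $\gamma>\max(0,\,1-\pi c)$. There are laws $\mu_N$ with full support on $N$ letters such that $e_{\mu_N}(cN\log N)\to0$ and, for large $N$,*
$$\sup_{x\ge cN\log N}|B_{\mu_N}(x)|\le N^\gamma.$$

Both results are proved in the appendix. Together, Propositions II.3 and II.6 show that
$$\inf_\mu\ \sup_{n\ge cN\log N}|B_\mu(n)|=N^{1-\pi c+o(1)},\qquad 0<c<1/\pi.$$
The exponent equals $1/2$ at $c=1/(2\pi)$.

**Theorem II.7.** *There are laws $\mu_N$ with full support on $N$ letters, and integers $n_N\sim N\log N/(2\pi)$, such that in case (H), and in case (G) for every fixed $r$,*
$$\lim_{N\to\infty}\ \sup_{n\ge n_N}\ \sup_{0<\alpha<1}|\beta_n(\mu_N,\alpha)-\alpha|=0.$$

**Proof:** For each $c>1/(2\pi)$, Proposition II.6 with $\gamma<1/2$ gives laws for which
$$\sup_{x\ge cN\log N}\Big(N^{-1/2}|B_{\mu_N}(x)|+e_{\mu_N}(x)\Big)\to0.$$
By a diagonal argument, this remains true for a sequence $c=c_N$ that decreases slowly enough to $1/(2\pi)$. Put $n_N=\lceil c_NN\log N\rceil$.

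Along any sequence $n\ge n_N$ we have $\Delta_n=o(\sqrt N)$. By Lemma II.1(b), $(T_n-d)/\sqrt{2d}$ is then asymptotically standard normal, as is $(\chi^2_d-d)/\sqrt{2d}$. The limit is continuous, so the distribution functions converge uniformly. ∎

**Corollary II.8.** *In cases (H) and (G), for every fixed $\alpha$ and $0<\varepsilon<\min(\alpha,1-\alpha)$,*
$$\min_\mu n^*(\mu)\sim\frac{N\log N}{2\pi}\qquad(N\to\infty).$$

This follows directly from Theorems II.4 and II.7.

### C. Tests for variable dependency

Theorem II.4 applies to every tree model with full support. For symmetric models we can say much more. Fix a positive probability vector $q=(q_1,\dots,q_k)$ and assume the following.

(A1) The tree $S_0$ is rooted. The law of the root, and every row of every parent-to-child transition matrix, is a permutation of $q$.

(A2) There is no $h>0$ such that all the numbers $\log(q_i/q_j)$ lie in $h\mathbb Z$.

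The shape of the tree is arbitrary. Assumption (A2) forces $k\ge3$. Define
$$\Lambda(s)=\log\sum_{i=1}^kq_i^{-s},\qquad R_1=\Lambda'(s_*),\qquad R_2=\min_{0<s\le1}\frac{\Lambda(s)-\frac12\log k}{s}.$$

**Theorem II.9.** *Assume (A1) and (A2). Fix $R>0$ and $\alpha\in(0,1)$, and let $n=\lceil e^{mR}\rceil$. For either statistic in (C),*
$$\lim_{m\to\infty}\beta_n(\mu,\alpha)=\begin{cases}0,&R<\min(R_1,R_2),\\ 1,&R_1<R<R_2,\\ \alpha,&R>R_2.\end{cases}$$

The proof is in the appendix. The middle range is present when $R_1<R_2$. Its lower end is determined by the same constant $s_*$ that governs the small probabilities in Lemma II.5.

## III. EXAMPLES

### A. Laws with large expected counts

A common rule of thumb asks that every expected count be at least 5. By Lemma II.2, $\kappa'\ge1/12$ on $(0,1)$, and $\kappa'\ge-1$ on $(1,\infty)$. So (2) gives
$$b(\lambda)\ge\frac{1-13e^{-\lambda}}{6\lambda}\ge\frac1{7\lambda}\qquad(\lambda\ge5).$$
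Under this rule, therefore, $B_\mu(n)\ge N^2/(7n)$. By Lemma II.1(a), the false alarm probability of Hoeffding's test tends to 1 whenever the rule holds and $n=o(N^{3/2})$. The laws of Theorem II.7 must violate the rule throughout that range.

### B. An explicit law with early onset

Let $\xi_i$ be the $i/(N+1)$ quantile of $\varrho$, and put $\mu(i)=\xi_i/\sum_j\xi_j$. The argument in Step 4 of Appendix E gives
$$\Big|B_\mu(n)+N\int_1^\infty e^{-tu}\frac{du}{u^2}\Big|\le3,\qquad t=\frac n{\sum_j\xi_j}\ge\frac{2n}{N+1}.$$
For $n\ge\frac14(N+1)\log N$ we obtain $|B_\mu(n)|\le3+2\sqrt N/\log N$, and $e_\mu(n)\to0$. The chi-square approximation is thus asymptotically exact on this whole range.

At the start of the range, order $N/(\log N)^{s_*}$ letters have expected count below 1. Their negative bias offsets the positive bias of the rest. Their proportion decays slowly, so we make no claim of accuracy for moderate $N$.

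### C. A ternary tree model

Take $q=(1/2,1/3,1/6)$, so that $N=3^m$. Then $e^{R_1}\approx3.7$ and $e^{R_2}=11/\sqrt3\approx6.35$. Although the data come from a tree, the probability of a no-match decision tends to 0 with $3^m$ samples, to 1 with $5^m$ samples, and to $\alpha$ with $7^m$ samples.

## IV. CONCLUSION AND FUTURE WORK

We have determined how far chi-square thresholds can be pushed on large alphabets for Hoeffding's test, and for the likelihood ratio homogeneity and outlier statistics with a fixed number of strings of equal length. The earliest onset is asymptotically $N\log N/(2\pi)$, and it is attained by laws with many rare letters.

The lower bound concerns the chi-square threshold with its nominal degrees of freedom. It does not restrict thresholds that correct for the shift $\Delta_n$, and it does not exclude agreement at isolated smaller sample sizes. We have not shown that tree models can attain the bound, and their earliest onset remains open. For homogeneity tests with unequal lengths, the biases of the two strings can also offset each other, and it would be interesting to know whether this changes the constant.

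## APPENDIX

### A. Proof of Lemma II.1

*Step 1: Changing the sample size.* Let $G_l=2lD(\Gamma_l\|\mu)$, with $G_0=0$. Let $X_z$ be the count of $z$ among the first $l$ observations, and put
$$W_z=\frac{X_z+1}{(l+1)\mu(z)},\qquad \rho=\frac N{l+1}.$$
We have $x/(x+1)\le x\log(1+1/x)\le1$. Hence, if the next letter is $z$,
$$\tfrac12(G_{l+1}-G_l)=\log W_z+\epsilon_z,\qquad|\epsilon_z|\le\frac1{X_z+1}.$$
The binomial law gives $\mathbb E[1/W_z]\le1$, and we also have $\sum_z\mu(z)W_z\le1+\rho$. It follows that $\mathbb E\sum_z\mu(z)|\epsilon_z|\le\rho$, and the same bound holds with $\epsilon_z^2$.

The inequalities $1-1/W\le\log W\le W-1$ show that $\sum_z\mu(z)\log W_z$ has nonnegative mean and is at most $\rho$. Its mean absolute value is thus at most $2\rho$. From $\log^2W\le W+1/W-2$ we get $\mathbb E\sum_z\mu(z)\log^2W_z\le\rho$.

So $G_{l+1}-G_l$ has second moment at most $16\rho$, and its conditional mean given the past has $L^1$ norm at most $6\rho$. Summing the conditional means and the martingale differences separately gives, for $l'\ge l$,
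$$\mathbb E|G_{l'}-G_l|\le C\Big(1+\frac{N(l'-l)}{l+1}\Big).\tag{5}$$

*Step 2: Case (H).* Let $M$ be Poisson with mean $n$, independent of the observations. The counts among the first $M$ observations are independent Poisson variables. Their deviances $Y_z$ have the laws of $Y_{n\mu(z)}$, and
$$\sum_zY_z=G_M+2\{M\log(M/n)-M+n\}.$$
Chernoff's bound gives $P\{Y_\lambda\ge y\}\le2e^{-y/2}$. So every moment of $Y_\lambda$ is bounded uniformly in $\lambda$, and the last term above has bounded mean.

Since $\mathbb E(M+1)^{-2}\le2/n^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{|M-n|}{\min(M,n)+1}\le\frac C{\sqrt n}.$$
Conditioning on $M$ in (5), we obtain
$$\mathbb E\Big|G_n-\sum_zY_z\Big|\le C(1+N/\sqrt n).\tag{6}$$
The sum has mean $N+B_\mu(n)$ and variance at most $CN$. This proves (a).

If $e_\mu(n)\to0$, then for every $K$ only $o(N)$ letters have $n\mu(z)\le K$. In particular $n/N\to\infty$, so the bound in (6) is $o(\sqrt N)$. As $\lambda\to\infty$, $Y_\lambda$ converges weakly to $\chi^2_1$, and the moment bounds give $\operatorname{Var}Y_\lambda\to2$. Hence $\sum_z\operatorname{Var}Y_z\sim2N$, and Lyapunov's theorem proves (b).

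*Step 3: Case (G).* Here $T_n=\sum_jG^j_n-G^{\rm pool}$, where $G^j_n$ and $G^{\rm pool}$ are the Hoeffding statistics of string $j$ and of the pooled sample. Replace the string lengths by independent Poisson variables $M_j$ with mean $n$.

The old and new pooled samples both extend a common sample of size $\sum_j\min(M_j,n)$ by at most $\sum_j|M_j-n|$ observations. So (5) applies to both, and the argument for (6) gives
$$\mathbb E\Big|T_n-\sum_zU_z\Big|\le C(1+N/\sqrt n),\qquad U_z=\sum_jY^j_z-Y_z^{\rm pool}.$$
The $U_z$ are independent and have uniformly bounded moments. With $\lambda=n\mu(z)$, the mean of $U_z$ is $r-1+rb(\lambda)-b(r\lambda)$, and $U_z$ converges weakly to $\chi^2_{r-1}$ as $\lambda\to\infty$. We conclude as in Step 2.

*Step 4: Case (C).* For a tree $S$, let $\hat Q_S$ and $\mu_S$ be the laws that factorize along $S$ with the edge marginals of $\Gamma_n$ and of $\mu$, respectively. The minimum defining $\hat D(S)$ is attained at $\hat Q_S$ [5]. Both statistics therefore lie between $G_n-2V$ and $G_n$, where
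$$V=\max_S\sum_{i=1}^n\log\frac{\hat Q_S(Z_i)}{\mu(Z_i)}$$
and $Z_1,\dots,Z_n$ are the observations. Denoting marginals by subscripts, the tree factorization gives
$$\sum_i\log\frac{\hat Q_S(Z_i)}{\mu_S(Z_i)}=n\sum_{uv\in S}D(\Gamma_{uv}\|\mu_{uv})-n\sum_v(\deg v-1)D(\Gamma_v\|\mu_v).$$
This is at most the sum of $nD(\Gamma_{uv}\|\mu_{uv})$ over all pairs. That sum has mean at most $m^2k^2$, because relative entropy is bounded by chi-square divergence.

By Jensen's inequality, the mean of $\max_S\sum_i\log(\mu_S(Z_i)/\mu(Z_i))$ is at most the logarithm of the number of trees, which is at most $m\log m$. Thus $\mathbb E|T_n-G_n|=O(m^2)=o(\sqrt N)$. Since $d=N-O(m)$, both claims follow from case (H). ∎

### B. Proof of Lemma II.2

For $0<u\le1$,
$$\kappa(u)=\int_0^1\frac{1-(1-u)^y}{u}\,dy.$$
The integrand has positive Taylor coefficients in $u$ when $0<y<1$. The first two integrate to $1/2$ and $1/12$, and $\kappa(1)=1$. This proves the claims about $g_j$. In particular, $\kappa$ rises from $1/2$ to 1 and then falls to 0, so $\int|\kappa'|=3/2$.

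The Poisson identity $\mathbb E[Xh(X)]=\lambda\mathbb Eh(X+1)$ and Frullani's integral give
$$1+b(\lambda)=2\lambda\,\mathbb E\log\frac{X+1}\lambda=2\lambda\int_0^\infty\big(e^{-\lambda y}-e^{-y}e^{-\lambda(1-e^{-y})}\big)\frac{dy}y.$$
Restrict the integral to $y>\delta$, substitute $u=1-e^{-y}$ in the second term, and let $\delta\to0$. The mismatch of the lower limits contributes $O(\delta)$. This gives the first formula in (2), and integration by parts gives the second.

The stated bounds follow from $\int|\kappa'|=3/2$, and the limit of $\lambda b(\lambda)$ is $2\kappa'(0+)=1/6$. Finally, by Fubini's theorem, the Mellin transform in (3) equals
$$2\Gamma(s)\int_0^\infty u^{-s}\kappa'(u)\,du=2\Gamma(s)\Big(\sum_j\frac{jg_j}{j-s}-\frac1{1+s}\Big).$$
Now use $(1+s)\frac{j}{j-s}=1+\frac{(j+1)s}{j-s}$ and $\sum_jg_j=1/2$. ∎

### C. Proof of Proposition II.3

Suppose that, along a sequence $N\to\infty$, there are laws $\mu$ with $|B_\mu(n)|\le N^\gamma$ for all integers $n\ge n_0:=\lceil cN\log N\rceil$. Since $|B_\mu'(x)|\le3N/x$, we have $|B_\mu(x)|\le3N^\gamma$ for all real $x\ge n_0$ when $N$ is large.

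Consider $B_\mu(n_0\sin\zeta)/N$ on the strip $0\le\operatorname{Re}\zeta\le\pi/2$. The sine maps the strip into the closed right half-plane, and its right edge onto $[1,\infty)$. So this function is bounded by 3 on the strip and by $3N^{\gamma-1}$ on the right edge. Hadamard's three-lines theorem gives
$$\frac1N|B_\mu(n_0\sin\zeta)|\le3\exp\Big(-\frac2\pi(1-\gamma)(\log N)\operatorname{Re}\zeta\Big).\tag{7}$$

Let $\nu_N$ be the empirical distribution of the $N$ numbers $N\mu(z)$. It has mean 1. Along a subsequence it converges weakly to a probability measure $\nu$ on $[0,\infty)$ with mean at most 1. For $\operatorname{Re}w>0$,
$$\frac1NB_\mu(Nw)\longrightarrow f(w):=\int b(w\lambda)\,\nu(d\lambda).$$
Take $\zeta=\arcsin(Nw/n_0)$ in (7). Then $\zeta\log N\to w/c$, and so
$$|f(w)|\le3e^{-A\operatorname{Re}w},\qquad A:=\frac{2(1-\gamma)}{\pi c}>2.\tag{8}$$

For $v>0$, define $\Psi(v)=\int\kappa(v/\lambda)\,\nu(d\lambda)$, with $\kappa(\infty)=0$. This function is bounded and continuous. Because $\kappa(u)\le1/u$, it satisfies $\Psi(v)\le1/v$.

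By (2), the Laplace transform of $2\Psi-1$ is $f(w)/w$. Laplace inversion therefore gives, for every $\sigma>0$,
$$\int_0^v(2\Psi(y)-1)\,dy=\frac1{2\pi i}\int_{\operatorname{Re}w=\sigma}e^{wv}f(w)\frac{dw}{w^2}.$$
For $v\le A$, (8) bounds the right side by $3/(2\sigma)$. Letting $\sigma\to\infty$ shows that $\Psi=1/2$ on $(0,A]$. This contradicts $\Psi(A)\le1/A<1/2$. ∎

### D. Proof of Lemma II.5

We use the following form of the fact that the reciprocal of a complete Bernstein function is a Stieltjes function [17, Theorems 6.2 and 7.3]. Suppose that
$$\varphi(\theta)=1+\int\frac{\theta}{\theta+x}\,\sigma(dx),$$
where $\sigma$ is a positive measure on $(0,\infty)$ with $\int(1+x)^{-1}\sigma(dx)<\infty$. Then, for some positive measure $\sigma'$ on $(0,\infty)$ and all $\theta$ off the negative axis,
$$\frac1{\varphi(\theta)}=\frac1{\varphi(\infty)}+\int\frac{\sigma'(dx)}{\theta+x}.$$

The function in (3) has this form, and $\varphi(\infty)=\infty$ because $\sum_jjg_j=\kappa'(1-)=\infty$. It is meromorphic, with poles at the negative integers. By Stieltjes inversion, $\sigma'$ consists of one positive atom at each $x>0$ with $\varphi(-x)=0$. The smallest such $x$ is $s_*$. Thus
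$$\frac1{\varphi(\theta)}=\sum_{i\ge0}\frac{c_i}{\theta+s_i},\qquad c_i>0,\quad s_*=s_0<s_1<\cdots.$$

Define $\varrho(\xi)=\sum_ic_i\xi^{s_i-1}$ on $(0,1)$. Then
$$\int_0^1\xi^\theta\varrho(\xi)\,d\xi=\frac1{\varphi(\theta)},\qquad\operatorname{Re}\theta>-s_*.\tag{9}$$
Since $\varphi(0)=1$ and $\varphi(1)=2$, this is a probability density with mean $1/2$. The function $\xi^{1-s_*}\varrho(\xi)$ is nondecreasing, finite on $(0,1)$, and at least $c_0$. This gives the two bounds.

By (3) and (9), the left side of (4) has Mellin transform $-\Gamma(s)/(1+s)$, which converges absolutely for $0<\operatorname{Re}s<s_*$. The right side has the same transform. Both sides are continuous, so they are equal. ∎

### E. Proof of Proposition II.6

Choose $c'\in(0,c)$ with $1-\pi c'<\gamma$, and then $a>0$ with $c'(1+\frac3{2a})<c$. Put $J=2c'\log N$. Constants in this proof may depend on $a$, and $N$ is taken large.

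*Step 1: A substitute for the exponential.* Define
$$\Phi_J(t)=\frac{\cosh(J\arccos(t/J))}{\cosh(\pi J/2)}.$$
This function is analytic off $(-\infty,-J]$, because $\arccos$ only changes sign across $(1,\infty)$ and $\cosh$ is even. It is real on $(-J,\infty)$, and $\Phi_J(0)=1$. For real $t\ge J$ the argument of the upper $\cosh$ is imaginary, so
$$|\Phi_J(t)|\le2e^{-\pi J/2}\qquad(t\ge J).\tag{10}$$
For fixed complex $t$ we have $J\arccos(t/J)=\pi J/2-t+o(1)$. Hence $\Phi_J(t)\to\Phi_\infty(t):=e^{-t}$.

We also need a uniform bound. Write $\arccos(t/J)=x+iy$ with $0\le x\le\pi$, so that $\operatorname{Re}t=J\cos x\cosh y$. If $\operatorname{Re}t\ge-2a$, then $\cos x\ge-2a/J$, and so $x\le\pi/2+\pi a/J$. Since $|\cosh\zeta|\le\cosh(\operatorname{Re}\zeta)$,
$$|\Phi_J(t)|\le e^{\pi a}\qquad(\operatorname{Re}t\ge-2a).\tag{11}$$

*Step 2: Inverting the transform.* Let $H(t)=2a^2/((t+a)(t+2a))$. For finite $J$ and for $J=\infty$, put
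$$\eta_J(v)=\frac1{2\pi i}\int_{\operatorname{Re}t=0}e^{tv}\Phi_J(t)H(t)\,dt.$$
These functions are real and continuous. Moving the contour to the right shows that they vanish for $v\le0$. The limit function is the probability density
$$\eta_\infty(v)=2a\big(e^{-a(v-1)}-e^{-2a(v-1)}\big)\,\mathbb I\{v\ge1\},$$
which has mean $1+\frac3{2a}$. Moving the contour to the left gives
$$\eta_J(v)=2a\Phi_J(-a)e^{-av}+\frac1{2\pi i}\int_{\operatorname{Re}t=-3a/2}e^{tv}\Phi_J(t)H(t)\,dt.$$
By (11) and dominated convergence, there are numbers $\delta_J\to0$ with
$$|\eta_J(v)-\eta_\infty(v)|\le\delta_Je^{-av}\qquad(v\ge0).\tag{12}$$
Fourier inversion and analytic continuation show that $\eta_J$ has Laplace transform $\Phi_JH$ on $\operatorname{Re}t>-a$. In particular $\int\eta_J=1$. The function $\eta_J$ need not be nonnegative.

*Step 3: Recovering positivity.* For a function $\eta$ on $(0,\infty)$, define
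$$(\mathcal M\eta)(\lambda)=\int_0^1\eta(\lambda/\xi)\varrho(\xi)\frac{d\xi}\xi,$$
and put $p_J=\mathcal M\eta_J$. Then $\int p_J=1$. The function $p_\infty$ is the density of a product of independent variables with densities $\varrho$ and $\eta_\infty$, so its mean is $\frac12(1+\frac3{2a})$.

We claim that
$$\mathcal M(e^{-av})\le Cp_\infty.\tag{13}$$
Since $e^{-av}\le C\eta_\infty(v)+\mathbb I\{v\le2\}$, it suffices to treat the indicator. Its image vanishes for $\lambda\ge2$. For $\lambda<2$, Lemma II.5 bounds its image by
$$\int_{\lambda/2}^1\varrho(\xi)\frac{d\xi}\xi\le C\lambda^{s_*-1}.$$
On the same range,
$$p_\infty(\lambda)\ge c_0\Big(\min_{[2,4]}\eta_\infty\Big)\int_{\lambda/4}^{\lambda/2}\xi^{s_*-2}\,d\xi\ge C^{-1}\lambda^{s_*-1}.$$
This proves (13).

By (12) and (13), $|p_J-p_\infty|\le C\delta_Jp_\infty$. For large $N$, therefore, $p_J$ is a probability density with $p_J\le2p_\infty$ and mean $\frac12(1+\frac3{2a})+o(1)$. By (4) and Fubini's theorem,
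$$\int_0^\infty b(t\lambda)p_J(\lambda)\,d\lambda=-\int_1^\infty\Phi_J(tu)H(tu)\frac{du}{u^2}.\tag{14}$$
For $t\ge J$, (10) bounds the absolute value of (14) by $2N^{-\pi c'}$.

*Step 4: Passing to $N$ letters.* Let $\xi_i>0$ be the $i/(N+1)$ quantile of $p_J$, for $1\le i\le N$. Put $\Sigma=\sum_i\xi_i$ and $\mu_N(i)=\xi_i/\Sigma$. Each $\xi_i$ is the left endpoint of its own interval of mass $1/(N+1)$, so $\Sigma\le(N+1)\int\lambda p_J(\lambda)\,d\lambda$. By the choice of $a$, this gives $J\Sigma\le cN\log N$ for large $N$.

The empirical distribution function of the $\xi_i$ is within $1/N$ of the distribution function of $p_J$. For every $t>0$, the function $\lambda\mapsto b(t\lambda)$ has total variation at most 3. Integration by parts gives
$$\Big|B_{\mu_N}(x)-N\int b(t\lambda)p_J(\lambda)\,d\lambda\Big|\le3,\qquad t=x/\Sigma.$$
If $x\ge cN\log N$, then $t\ge J$, and so $|B_{\mu_N}(x)|\le3+2N^{1-\pi c'}\le N^\gamma$. In the same way,
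$$e_{\mu_N}(cN\log N)\le\frac1N+2\int e^{-J\lambda}p_\infty(\lambda)\,d\lambda\longrightarrow0.\qquad∎$$

### F. Proof of Theorem II.9

By (A1), the list of probabilities $\mu(z)$ is a rearrangement of that of the product law $q^{\otimes m}$. Hence $\sum_z\mu(z)^{-s}=e^{m\Lambda(s)}$. By (A2), $q$ is not uniform, so $\Lambda$ is strictly convex and $\Lambda'(0)>\log k$. Convexity also shows that $R_1$ and $R_2$ both exceed $\Lambda'(0)$. Write $\lambda_z=n\mu(z)$.

*The range $R>R_2$.* For some $s\in(0,1]$ we have $\sum_z\lambda_z^{-s}=o(\sqrt N)$. Both $|b(\lambda)|$ and $e^{-\lambda}$ are at most $C\lambda^{-s}$. So $B_\mu(n)=o(\sqrt N)$ and $e_\mu(n)\to0$, and Lemma II.1(b) gives $\beta_n\to\alpha$.

*The range $R<\Lambda'(0)$.* By the law of large numbers, $\lambda_z\to0$ in probability when $z$ is uniform on $\mathsf Z$. Size-biasing the binomial counts and applying Jensen's inequality gives
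$$\mathbb ET_n\le\mathbb EG_n\le2\sum_z\lambda_z\log(1+1/\lambda_z)=o(N).$$
The threshold is $(1+o(1))N$, so $\beta_n\to0$.

*The range $\Lambda'(0)\le R<R_2$, with $R\ne R_1$.* Here $n\ge N$, and $B_\mu(n)=B_\mu(e^{mR})+O(1)$. Let $s$ minimize $\Lambda(s)-sR$ over $[0,1]$. Since $R<R_2$, the minimum exceeds $\frac12\log k$.

Let $L_m$ be a sum of $m$ independent variables, each equal to $\log(1/q_i)$ with probability $q_i^{-s}e^{-\Lambda(s)}$. Their mean is $\Lambda'(s)$ and their variance is $\Lambda''(s)$. With $h_s(y)=e^{sy}b(e^y)$,
$$B_\mu(e^{mR})=e^{m(\Lambda(s)-sR)}\,\mathbb E\,h_s(mR-L_m).\tag{15}$$

If $R=\Lambda'(0)$, then $s=0$, and the expectation tends to $-1/2$ by the central limit theorem.

If $R\ge\Lambda'(1)$, then $s=1$. The function $h_1$ is bounded, with limits 0 at $-\infty$ and $1/6$ at $+\infty$. The expectation tends to $1/12$ when $R=\Lambda'(1)$, and to $1/6$ otherwise.

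In the remaining case, $0<s<1$ and $\Lambda'(s)=R$. We use Stone's local limit theorem [18]. If $U_m$ is a sum of $m$ i.i.d. centered non-lattice variables of variance $\sigma^2$, then for each $\ell>0$, uniformly in $y$,
$$\sigma\sqrt{2\pi m}\;P\{y\le U_m\le y+\ell\}=\ell e^{-y^2/(2m\sigma^2)}+o(1).$$
By (A2), this applies to $mR-L_m$. The function $h_s$ is continuous and decays exponentially at both ends. Hence, by (3),
$$\sqrt{2\pi m\Lambda''(s)}\;\mathbb E\,h_s(mR-L_m)\longrightarrow\int_{\mathbb R}h_s(y)\,dy=-\frac{\Gamma(s)}{1+s}\,\varphi(-s).$$
The limit is negative for $s<s_*$ and positive for $s>s_*$.

In every case, (15) shows that $B_\mu(n)/\sqrt N$ tends to $-\infty$ if $R<R_1$, and to $+\infty$ if $R>R_1$. Lemma II.1(a) completes the proof. ∎
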